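# Matrix Completion at the Degrees-of-Freedom Limit via Minimax Denoising

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of an $m\times n$ matrix of rank $r$ from randomly sampled entries, when $m,n,r$ grow proportionally. Such a matrix has $r(m+n-r)$ degrees of freedom, and no method can recover a generic one from fewer entries. We show that, for every $\varepsilon>0$, a polynomial-time algorithm recovers it exactly from $(1+\varepsilon)\,r(m+n-r)$ entries. The result holds in the random orthogonal model, for arbitrary unknown singular values with bounded condition number. In particular, completing a product of Gaussian factors has no gap between its statistical and computational thresholds. The algorithm repeatedly applies a nearly minimax matrix denoiser. Our main technical step shows that its errors behave like Gaussian noise, although the same entries are reused in every round.

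## 1 Introduction

Matrix completion asks us to fill in a low-rank matrix from a random subset of its entries. The $m\times n$ matrices of rank $r$ form a manifold of dimension $r(m+n-r)$, so at least this many entries are needed. It has remained open whether an efficient algorithm can reach this counting bound when the rank is a constant fraction of the dimension.

**Convex Relaxations.** Candès and Recht [7] introduced the random orthogonal model, in which the singular vectors are uniformly random, and proved exact recovery by nuclear norm minimization. A long line of improvements has led to the bound $O(\mu nr\log n)$ for $\mu$-incoherent matrices [16, 33]. This is the right order for that class, but at proportional rank it exceeds the total number of entries. Even with Gaussian measurements in place of entries, nuclear norm minimization needs up to three times the counting bound [12, 13].

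**Algorithms Near the Counting Bound.** Several non-convex methods succeed in experiments with little more than $r(m+n-r)$ entries [18, 25, 27, 34]. Kabashima et al. [17] predicted, by non-rigorous methods, that message passing reaches a counting bound at proportional rank. An approximation behind that calculation was later found to be incorrect [23]. We know of no proof that an efficient algorithm achieves leading constant one in this regime.

**Recovery via Denoising.** With Gaussian measurements, approximate message passing (AMP) reduces recovery to a sequence of Gaussian denoising problems [5]. Romanov and Gavish [26] used this to approach the counting bound empirically. They conjectured that this bound is tight in their setting, along with the denoising lower bound of Donoho and Gavish [12]. Bayes-optimal errors for dense measurements are computed in [31]. None of these analyses covers a measurement that reveals a single entry, and the same is true of the universality theory for non-separable AMP in [20]. Our first stage has the form of orthogonal AMP [21], which Xue et al. [32] applied to completion empirically.

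**This Work.** We prove that any sampling rate above the counting bound allows exact completion in polynomial time (Theorem 4.2 and Corollary 4.1). The proof has three parts.

1. We construct a Lipschitz denoiser whose worst-case risk over matrices of rank $r$ is close to their number of degrees of freedom.
2. We show that, once its divergence is removed, this denoiser can be iterated on a single set of entries as though it saw Gaussian noise in every round.
3. We show that sampling is well conditioned on the tangent space at every rate above the counting bound. This turns approximate recovery into exact recovery.

**Outline.** Section 2 sets up the problem. Section 3 presents the denoiser and the iteration, and Section 4 treats exact recovery. Section 5 discusses limitations. All proofs are in the Appendix.

## 2 Background and Problem Setup

### 2.1 Matrix Completion

Let $r\le m\le n$, with $m/n\to\beta\in(0,1]$ and $r/m\to\rho\in(0,1)$. The counting bound corresponds to the sampling rate
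$$d=\lim \frac{r(m+n-r)}{mn}=\rho+\beta\rho-\beta\rho^2\in(\rho,1).$$
We take $X=U\Sigma V^\top$, where $U$ and $V$ are independent Haar orthogonal matrices. The diagonal matrix $\Sigma$ is deterministic and unknown, with entries in $[0,1]$, at most $r$ of them nonzero. We call $X$ *$\kappa$-conditioned* if it has exactly $r$ nonzero singular values, all in $[1/\kappa,1]$.

Each entry belongs to the observed set $\Omega$ with probability $p<1$, independently of the others and of $X$. The operator $\mathcal P_\Omega$ sets all entries outside $\Omega$ to zero. Algorithms know $r$, $p$ and $\kappa$, and we count arithmetic operations and singular value decompositions (SVDs).

"With high probability" (w.h.p.) means with probability tending to one, uniformly over $\Sigma$. Constants $c,C$ may depend on $\beta,\rho,p,\kappa$. We write $\circ$ for the entrywise product, and set
$$\langle A,B\rangle=\tfrac1m\operatorname{tr}(AB^\top),\qquad \|A\|_{\rm av}^2=\langle A,A\rangle .$$

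### 2.2 Spectral Denoisers

Let $G$ be an independent $m\times n$ matrix with i.i.d. $N(0,1/n)$ entries. In the denoising game, nature picks $X$ of rank at most $r$, and the statistician estimates it from $Z=X+\tau G$ under the loss $\|\cdot\|_{\rm av}^2$. The value of this game is at least $(d-o(1))\tau^2$ [12].

The game is orthogonally invariant, so we use estimators that act on singular values. For $\psi:[0,\infty)\to\mathbb R$, write
$$\psi[Z]=\psi(ZZ^\top)Z.$$
If $s\mapsto s\psi(s^2)$ is $L$-Lipschitz, then $Z\mapsto\psi[Z]$ is $L$-Lipschitz in Frobenius norm [2]. By Mirsky's inequality, the vector of singular values is a $1$-Lipschitz function of $Z$.

Let $\mu_Z$ be the empirical eigenvalue distribution of $ZZ^\top$. The *normalized divergence* of a $C^1$ function $\psi$ is
$$\operatorname{Div}(\psi,\mu)=(1-\beta)\int\psi\,d\mu+\beta\iint\frac{x\psi(x)-y\psi(y)}{x-y}\,d\mu(x)\,d\mu(y),$$
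where the quotient is read as a derivative on the diagonal. It is linear in $\psi$, and $\operatorname{Div}(1,\mu)=1$.

## 3 Matrix Completion via Minimax Denoising

Our denoiser splits the spectrum at a cut $\xi$. Our risk bound for a fixed cut deteriorates if nature places many eigenvalues near it. We therefore play a mixed strategy over cuts and average the resulting estimators. Averaging a mixed strategy under a convex loss is a classical device, which Gupta et al. [14] use to compute minimax estimators in invariant games.

Fix $K\ge1$, and let $w=K^{-2}$ and $\xi_*=2(m+n-2r)/n$. Draw $\xi$ uniformly from $[\xi_*+w,\ \xi_*+w+1/K]$. Let $\chi_\xi$ equal $1$ on $[0,\xi]$, equal $0$ on $[\xi+w,\infty)$, and be linear in between. Put
$$k_\xi(x,y)=\frac{(\chi_\xi(x)-\chi_\xi(y))^2}{x-y},\qquad k_\xi(x,x)=0.$$
Given $Z$ and $\tau>0$, let $x_1,\dots,x_m$ be the eigenvalues of $ZZ^\top/\tau^2$, and define
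$$g_\xi(x)=\chi_\xi(x)+\frac2n\sum_jk_\xi(x,x_j),\qquad \varphi_{Z,\tau}(\lambda)=1-\mathbb E_\xi\, g_\xi(\lambda/\tau^2).\tag{1}$$
The sum is a cut-off version of the eigenvalue repulsion term in rotationally invariant estimators [28].

**Proposition 3.1 (Denoising Risk).** *For every deterministic $X$ of rank at most $r$, and $Z=X+\tau G$,*
$$\mathbb E\|\varphi_{Z,\tau}[Z]-X\|_{\rm av}^2\le\tau^2\Big(\frac{r(m+n-r)}{mn}+\frac{C_0}{K}+\frac{C_K}{m}\Big),$$
*where $C_0$ is an absolute constant and $C_K$ depends only on $K$.*

The first stage alternates this denoiser with a correction on the observed entries.

> **Algorithm 1 (Iterated Denoising).** Input: $\mathcal P_\Omega X$, $p$, $r$, $K$, and a tolerance $\eta$.
>
> Set $Z_0=p^{-1}\mathcal P_\Omega X$. For $t=0,1,\dots$:
> 1. Set $\hat\tau^2=\|Z_t\|_{\rm av}^2-p\|Z_0\|_{\rm av}^2$. If $\hat\tau^2\le\eta$, return $Z_t$.
> 2. Set $\hat\varphi=\varphi_{Z_t,\hat\tau}$ and $\hat\alpha=\operatorname{Div}(\hat\varphi,\mu_{Z_t})$.
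> 3. Set $\bar X=(\hat\varphi[Z_t]-\hat\alpha Z_t)/(1-\hat\alpha)$.
> 4. Set $Z_{t+1}=\bar X+p^{-1}\mathcal P_\Omega(X-\bar X)$.

**Theorem 3.1 (Approximate Recovery).** *Let $p>d$, and fix $K$ such that $d'=d+C_0/K<p$. For every fixed $\eta\in(0,1)$, w.h.p. Algorithm 1 stops after $O(1+\log(1/\eta))$ rounds, and its output satisfies $\|Z-X\|_{\rm av}^2\le2\eta$.*

This theorem needs no lower bound on the singular values.

**Remark 3.1 (The Threshold).** Steps 2 and 3 multiply the squared error by at most $d'/(1-d')$. Step 4 multiplies it by $(1-p)/p$. The product is less than one exactly when $p>d'$.

**Remark 3.2 (Reusing the Sample).** The estimate $\bar X$ depends on $\Omega$, so the noise created in Step 4 has dependent entries. We show that subtracting $\hat\alpha Z_t$ makes each entry of $\bar X$ nearly insensitive to whether that entry was observed. This property suffices for Gaussian behavior. The proof uses polynomial approximation and walk expansions, as in [4, 30], and the cactus structure of invariant matrices from traffic theory [9, 24].

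## 4 Exact Recovery

The second stage rests on a sharp sampling theorem for subspaces.

**Theorem 4.1 (Sampling a Flat Subspace).** *Fix $0<d<p<1$ and $a>0$. Let $\Pi$ be an orthogonal projection on $\mathbb R^N$ such that every entry of $\Pi-d_NI$ is at most $N^{-a}$ in absolute value, where $d_N\to d$. Let $\Omega$ contain each coordinate independently with probability $p$. There is $c=c(d,p)>0$ such that, with probability tending to one,*
$$\|x_\Omega\|\ge c\|x\|\qquad\text{for all }x\in\operatorname{range}\Pi.$$

The limiting spectral distribution in such problems is studied in [1, 15, 19]. We need to exclude even one small singular value, which a limiting distribution does not do.

Choose $p_0\in(d,p)$, and define $\zeta>0$ by $1-p=(1-p_0)(1-\zeta)^2$. Using extra randomness, we write $\Omega$ as a union of independent samples $\Omega_0,\Omega_1,\Omega_2$ with rates $p_0,\zeta,\zeta$. To *clip at $b$* means to project every entry onto $[-b,b]$.

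> **Algorithm 2 (Exact Completion).** Parameters: $\eta,\delta>0$.
> 1. Run Algorithm 1 on $\Omega_0$ with rate $p_0$, and clip its output at $(\log n)/\sqrt n$ to get $Z$. Set $Y=Z+\zeta^{-1}\mathcal P_{\Omega_1}(X-Z)$.
> 2. Let $I$ and $J$ be the rows and columns in which $\mathcal P_{\Omega_1}(X-Z)$ has squared norm at most $\zeta\sqrt\eta$.
> 3. Let $Z'$ equal $Z$ on $I\times J$ and $0$ on $I^c\times J^c$. Fill each row of $I^c\times J$ by a least squares fit to its entries in $\Omega_0$, within the top-$r$ right singular space of $Y_{I\times J}$. Fill the columns of $I\times J^c$ symmetrically. Clip $Z'$ at $\eta^{-1/8}/\sqrt n$.
> 4. Set $Y'=Z'+\zeta^{-1}\mathcal P_{\Omega_2}(X-Z')$. Write matrices in the singular bases of $Y'$, and let $A_0$ be its leading $r\times r$ block. Let $\hat T$ be the space of matrices $\theta=\left(\begin{smallmatrix}A&B\\ D&0\end{smallmatrix}\right)$, and define
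> $$\mathcal K=\{\theta\in\hat T:\|A-A_0\|_{\rm op},\|B\|_{\rm op},\|D\|_{\rm op}\le\delta\},\qquad \mathcal N(\theta)=\begin{pmatrix}0&0\\0&DA^{-1}B\end{pmatrix}.$$
> 5. Start from $\theta_0=\left(\begin{smallmatrix}A_0&0\\0&0\end{smallmatrix}\right)$ and iterate
> $$\theta_{k+1}=\operatorname{Proj}_{\mathcal K}\ \operatorname*{argmin}_{\theta\in\hat T}\|\mathcal P_\Omega(\theta+\mathcal N(\theta_k)-X)\|_F.$$
> Output $X_k=\theta_k+\mathcal N(\theta_k)$.

The projection onto $\mathcal K$ truncates the singular values of $A-A_0$, $B$ and $D$ at $\delta$. Every step therefore takes polynomial time.

**Theorem 4.2 (Exact Recovery).** *Let $p>d$ and $\kappa\ge1$. There are constants $\eta,\delta>0$ such that, for $\kappa$-conditioned $X$, w.h.p. the outputs of Algorithm 2 satisfy*
$$\|X_k-X\|_F\le2^{-k}\sqrt n\qquad\text{for all }k\ge0.$$

**Corollary 4.1 (Sharp Threshold).** *Let $X=LR^\top$, where $L\in\mathbb R^{m\times r}$ and $R\in\mathbb R^{n\times r}$ have independent standard Gaussian entries. If $p>d$, then w.h.p. $X$ is recovered to every accuracy $2^{-k}$ in time $\operatorname{poly}(n,k)$. If $p<d$, then every estimator equals $X$ with probability tending to zero.*

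## 5 Discussion

At proportional rank, counting parameters gives the threshold for efficient completion of Gaussian products. The same number of entries suffices for every well-conditioned spectrum in the random orthogonal model.

Several questions remain. Our statements are asymptotic with $\rho$ fixed, so they do not cover sublinear rank and give no rate for the failure probability. Exact recovery assumes a bounded condition number and noiseless entries. Finally, the singular vectors are random, and it would be useful to find a deterministic incoherence condition that gives the same threshold.

## Appendix A. Proof of Proposition 3.1

### A.1 Intermediate Results

Note that $w\le\xi$, $\xi+w\le7$ and $0\le\xi-\xi_*\le2/K$.

**Lemma A.1 (Regularity).** *The kernel $k_\xi$ is Lipschitz, and $|k_\xi|+|\nabla k_\xi|\le C_K/(1+x+y)$ almost everywhere. The averages $\mathbb E_\xi\chi_\xi$ and $\mathbb E_\xi k_\xi$ are $C^1$.*

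*Proof.* Let $\Delta=(\chi_\xi(x)-\chi_\xi(y))/(x-y)$. Then $|\Delta|\le\min(1/w,1/|x-y|)$, and $\Delta=0$ unless $\min(x,y)\le7$. The bounds follow from $|k_\xi|\le|\Delta|$, from $\partial_xk_\xi=2\chi_\xi'(x)\Delta-\Delta^2$, and from antisymmetry. Near a fixed $(x,y)$, both $\chi_\xi$ and $k_\xi$ are smooth for all but finitely many $\xi$. Dominated convergence gives the last claim. ∎

We use Stein's unbiased risk formula. If $Y=X+(\text{standard Gaussian noise})$ and $f$ is Lipschitz, then
$$\mathbb E\|Y-f(Y)-X\|_F^2=mn-\mathbb E\,\mathcal G,\qquad \mathcal G=2\operatorname{div}f-\|f\|_F^2.$$
If $f$ replaces the singular values $s_i$ of $Y$ by $f_i$, then almost everywhere [8, 12]
$$\operatorname{div}f=\sum_i\frac{\partial f_i}{\partial s_i}+(n-m)\sum_i\frac{f_i}{s_i}+2\sum_{i\ne j}\frac{s_if_i}{s_i^2-s_j^2}.$$
When $f_i$ also depends on the other $s_j$, the additional derivatives are off-diagonal, and the formula is unchanged.

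### A.2 Main Argument

Rescale to $Y=\sqrt nZ/\tau$. Fix $\xi$, and let $f(Y)=g_\xi(YY^\top/n)Y$. By Lemma A.1, the function $u\mapsto ug_\xi(u^2)$ is $C_K$-Lipschitz. Replacing $(x_j)$ by $(x_j')$ changes it uniformly by at most $C_Kn^{-1}\sum_j|\sqrt{x_j}-\sqrt{x_j'}|$. The two Lipschitz facts of Section 2.2 now show that $f$ is $C_K$-Lipschitz. In particular, $|\sum_i\partial f_i/\partial s_i|\le C_Kn$.

**Expanding the gain.** The $x_i$ are almost surely distinct. Put $\nu=n-m$, $a_i=\chi_\xi(x_i)$, $\omega_{ij}=1-(a_i-a_j)^2$, and
$$h_i=\frac1n\sum_{j\ne i}\frac1{x_i-x_j},\qquad b_i=\frac1n\sum_{j\ne i}\frac{\omega_{ij}}{x_i-x_j}.$$
Then $g_i:=g_\xi(x_i)=a_i+2h_i-2b_i$, and $\sum g_i=\sum a_i$ by antisymmetry. Up to an error of at most $C_Kn$,
$$\mathcal G=2\nu\sum_ig_i+n\sum_ix_i(4g_ih_i-g_i^2)=2\nu\sum_ia_i+n\sum_ix_i\big[4(h_i^2-b_i^2)+4a_ib_i-a_i^2\big].$$
Expand $h_i^2-b_i^2$ as a double sum and drop its nonnegative diagonal terms. This gives
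$$\mathcal G\ge2\nu\sum_ia_i-n\sum_ix_ia_i^2+4\sum_{\rm pairs}S_2+\frac8n\sum_{\rm triples}S_3-C_Kn.\tag{2}$$
Here, indexing by eigenvalues $x<y<z$,
$$S_2=\omega_{xy}\frac{ya_y-xa_x}{y-x},\qquad S_3=\frac{x\,\omega_{xy}(\omega_{yz}-\omega_{xz})}{(y-x)(z-x)}+\frac{z\,\omega_{yz}(\omega_{xy}-\omega_{xz})}{(z-x)(z-y)}.$$
The expression for $S_3$ uses the identity
$$\frac{y}{(y-x)(z-y)}=\frac{x}{(y-x)(z-x)}+\frac z{(z-x)(z-y)}.$$
Since $\chi_\xi$ is monotone, $\omega_{xz}\le\min(\omega_{xy},\omega_{yz})$. Hence every $S_3$ is nonnegative.

**Eigenvalues near the cut.** Call an eigenvalue *low* if it is at most $\xi$, *high* if it is at least $\xi+w$, and *middle* otherwise. Let $k$ and $q$ count the low and middle eigenvalues. Two low eigenvalues give $S_2=1$. A low and a high one, or two high ones, give $S_2=0$. We bound the remaining pairs using three disjoint families of triples.

* Fix a middle $z$. For low $x$, put $u_x=(1-a_z)/(n(z-x))\in[0,1/(nw)]$, and let $\omega=1-(1-a_z)^2$. Then $S_2\ge-nz\omega u_x$. For two low eigenvalues $x,y$, we have $S_3=n^2z\omega u_xu_y$. These terms contribute to (2) at least
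$$4nz\omega\Big[\big(\textstyle\sum u_x\big)^2-\sum u_x-\sum u_x^2\Big]\ge-nz-4z/w^2.$$
* Fix a middle $x$. The same calculation applies to the high eigenvalues $y$, with $u_y=a_x/(n(y-x))$ and $\omega=1-a_x^2$. It gives at least $-nx-4x/w^2$.
* Among middle eigenvalues, $S_2\ge-2\xi/w$ and $S_3\ge\xi(\omega_{xy}+\omega_{yz})/w^2\ge\xi/w^2$. With $s=q/(nw)$, these terms contribute at least $n\xi q(\frac43s^2-4s)-C_Kn\ge-3n\xi q-C_Kn$.

Consequently, with $C$ an absolute constant,
$$\mathcal G\ge2k(k+\nu)-n\sum_{\rm low}x_i-Cnq-C_Kn.$$

**Using the rank.** Let $k_0=m-r$, and let $\mathcal R$ be the squared Frobenius distance from $Y$ to the matrices of rank at most $r$. Thus $\mathcal R/n$ is the sum of the $k_0$ smallest $x_i$, and
$$\sum_{\rm low}x_i=k\xi-\sum_i(\xi-x_i)_+\le(k-k_0)\xi+\mathcal R/n.$$
By convexity, $2k(k+\nu)\ge2(m-r)(n-r)+(k-k_0)n\xi_*$. Therefore
$$\mathcal G\ge2(m-r)(n-r)-\mathcal R-2mn/K-Cnq-C_Kn.$$

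Rotate so that the last $m-r$ rows of $X$ vanish. Projecting those rows of $Y$ onto the span of its first $r$ rows gives a matrix of rank at most $r$. The squared residual is chi-squared with $(m-r)(n-r)$ degrees of freedom, so $\mathbb E\mathcal R\le(m-r)(n-r)$.

The risk for the cut $\xi$ is thus at most $r(m+n-r)+2mn/K+Cn\,\mathbb Eq+C_Kn$. For every fixed spectrum, $\mathbb E_\xi q\le mwK=m/K$. Jensen's inequality over $\xi$, followed by rescaling, proves the proposition. ∎

## Appendix B. Proof of Theorem 3.1

By compactness, it suffices to prove the theorem along subsequences on which $\mu_X$ converges. Let $s^2=\lim\|X\|_{\rm av}^2$. Put
$$M_{ij}=1-p^{-1}\mathbf 1\{(i,j)\in\Omega\}.$$
These variables are independent, bounded and centered, with variance $v=(1-p)/p$. The iterates satisfy
$$Z_0=X-M\circ X,\qquad Z_{t+1}=X+M\circ(\bar X-X).\tag{3}$$

### B.1 Intermediate Results

A *walk* $\Gamma$ alternates between rows and columns, regarded as the vertices of a complete bipartite graph. Its *pattern* records which of its vertices coincide. Let $X_\Gamma$ be the product of the entries of $X$ along its steps. A closed walk is *crossing* if it visits two distinct vertices in the cyclic order $a,b,a,b$.

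A *weight* $\Psi_\Gamma$ is a polynomial in those $M_{ab}$ for which $\Gamma$ visits both $a$ and $b$. Its form may depend on the pattern, but not on the vertex labels or on $n$. A *walk matrix* is a finite sum of $m\times n$ matrices with entries
$$\sum_{\Gamma:\,i\to j,\ |\Gamma|=\ell}X_\Gamma\Psi_\Gamma.$$
For a walk matrix $A$, let $A^\flat_{ij}$ be $A_{ij}$ evaluated at $M_{ij}=0$. Walk matrices include $X$. They are closed under linear combinations, under products $AB^\top D$, and under the maps $A\mapsto M\circ A$ and $A\mapsto A^\flat$.

A *cavity matrix* is one of the form $W=M\circ A^\flat$. In it, the weight of a walk from $i$ to $j$ is $M_{ij}$ times a polynomial free of $M_{ij}$.

**Lemma B.1 (Closed Walks).** *If a closed walk $\Gamma$ has $\mathsf v$ distinct vertices, then $n^{\mathsf v-1}\mathbb EX_\Gamma$ has a finite limit $c(\Gamma)$, determined by its pattern. The limit is zero if $\Gamma$ is crossing. If two closed walks share only their starting vertex, then $c(\Gamma_1\Gamma_2)=c(\Gamma_1)c(\Gamma_2)$.*

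*Proof.* Let $\Gamma$ have $2k$ steps, viewed as the edges of a multigraph. Write $|\cdot|$ for the number of blocks of a partition, and $\#b$ for the size of a block. The orthogonal Weingarten formula [10] gives
$$\mathbb EX_\Gamma=\sum_{\pi,\sigma,\sigma',\pi'}\operatorname{Wg}_m(\pi,\sigma)\operatorname{Wg}_n(\sigma',\pi')\prod_{b\in\sigma\vee\sigma'}\ \sum_a\Sigma_{aa}^{\#b}.$$
The sum is over pairings of the edges, where edges paired by $\pi$ share their row and edges paired by $\pi'$ share their column. Also by [10],
$$\operatorname{Wg}_n(\pi,\sigma)=n^{|\pi\vee\sigma|-2k}\Big(\prod_{b\in\pi\vee\sigma}w_{\#b}+O(1/n)\Big)$$
for universal constants $w_j$.

If partitions $\mathcal A,\mathcal B$ are both coarser than $\mathcal C$, then $|\mathcal A|+|\mathcal B|\le|\mathcal A\vee\mathcal B|+|\mathcal C|$. Applying this twice bounds the exponent of $n$ in each term by
$$|\pi\vee\sigma\vee\sigma'\vee\pi'|-2k\le|\pi\vee\pi'|-2k\le1-\mathsf v.$$
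The last inequality holds because the blocks of $\pi\vee\pi'$ are edge-disjoint subgraphs with even degrees. They are therefore independent in the binary cycle space, which has dimension $2k-\mathsf v+1$.

Equality requires these blocks to form a basis, so that every even subgraph is a union of blocks. The blocks are then exactly the simple cycles, which means that the graph is a cactus. This determines $\pi$ and $\pi'$. Equality also requires $\sigma$ and $\sigma'$ to pair edges within these cycles. Hence $c(\Gamma)$ vanishes unless the graph is a cactus, and then it is a product over the cycles. This proves multiplicativity.

A crossing walk contains three edge-disjoint paths $P_1,P_2,P_3$ between two distinct vertices. If the blocks formed a basis, both $P_1\cup P_2$ and $P_1\cup P_3$ would be unions of blocks. Their intersection $P_1$ would then have even degrees, which is impossible. ∎

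Counting the walks with each pattern shows that, for closed walks of a given length from a given vertex,
$$\mathbb E\sum_\Gamma X_\Gamma\Psi_\Gamma\longrightarrow\sum_{\text{non-crossing patterns}}\beta^{a(\Gamma)}c(\Gamma)\,\mathbb E\Psi_\Gamma.\tag{4}$$
Here $a(\Gamma)$ counts the distinct rows visited, other than the starting vertex.

Fix a cavity matrix $W=M\circ A^\flat$, and define
$$\tau_W^2=\lim\mathbb E\|W\|_{\rm av}^2=v\lim\mathbb E\|A^\flat\|_{\rm av}^2.$$
A *word* is a product of letters from $\{X,W\}$, alternately transposed. Words of even length are square, and their diagonal entries are identically distributed.

**Lemma B.2 (Diagonals).** *For each even word $D$ there is a constant $\mathsf t(D)$ such that $\mathbb E|D_{11}-\mathsf t(D)|^q\to0$ for every $q\ge1$.*

*Proof.* By (4), every moment of $D_{11}$ converges. In the second moment, a non-crossing pattern consists of two closed walks that share only their start. Their weights involve disjoint sets of variables. So all three factors in (4) are multiplicative, and the variance tends to zero. Bounded higher moments give convergence in every $L^q$. ∎

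**Lemma B.3 (Removing One Observation).** *Let $B=B_1B_2^\top B_3\cdots B_k$ be a word of odd length. For each odd $l$ with $B_l=W$, write $B=D_lWD_l'$ at that position, and let $b=\sum_l\mathsf t(D_l)\mathsf t(D'_l)$. Then*
$$\mathbb E\|B-B^\flat-bW\|_{\rm av}^2\to0.$$

*Proof.* Consider the walk matrix
$$R=B-B^\flat-\sum_l\operatorname{diag}(D_l)\,W\operatorname{diag}(D_l').$$
A walk $\Gamma$ from $i$ to $j$ in $B$ splits into segments, one for each letter. Let $\Psi$ be the product of their weights. The weight of $\Gamma$ in $R$ is
$$\Psi-\Psi|_{M_{ij}=0}-\Psi\cdot\#\{W\text{-segments that start at }i\text{ and end at }j\}.\tag{5}$$
Expand $\mathbb E\|R\|_{\rm av}^2=\mathbb E(RR^\top)_{11}$ into closed walks, each formed by such a $\Gamma$ and a return walk $\Gamma'$. By (4), it suffices to show that the expected product of their weights is zero for each non-crossing pattern.

In such a pattern, all visits of $\Gamma$ to $i$ precede all its visits to $j$. Call the piece of $\Gamma$ from its last visit to $i$ to its first visit to $j$ the *bridge*. A segment that visits both $i$ and $j$ contains the bridge, so there is at most one such segment. There are three cases.

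* If no $W$-segment visits both, then $\Psi$ is free of $M_{ij}$, and (5) is zero.
* If a $W$-segment starts at $i$ and ends at $j$, then $\Psi|_{M_{ij}=0}=0$, and the other two terms of (5) cancel.
* Otherwise, a $W$-segment contains the bridge and has endpoints $(z,z')\ne(i,j)$.

Consider the third case. If $z\ne i$, then the segment starts between two consecutive visits of $\Gamma$ to $i$. Since the closed walk is non-crossing, all its visits to $z$ lie between these two. Likewise, if $z'\ne j$, then all visits to $z'$ lie between two consecutive visits of $\Gamma$ to $j$.

It follows that $\Gamma'$ misses $z$ or $z'$. It also follows that any segment of $\Gamma$ visiting both $z$ and $z'$ contains the bridge, so no other segment does. The mask variable on the pair $\{z,z'\}$ differs from $M_{ij}$, and it therefore appears exactly once, as a factor of the product of weights. The expectation is zero.

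Thus $\mathbb E\|R\|_{\rm av}^2\to0$. Finally, we may replace each diagonal matrix in $R$ by its constant from Lemma B.2. The error tends to zero by Hölder's inequality for Schatten $6$-norms, since $m^{-1}\mathbb E\operatorname{tr}(WW^\top)^3$ is bounded by (4). ∎

**Lemma B.4 (Gaussian Behavior).** *The normalized trace of each even word converges in $L^2$ to the same limit as when $W$ is replaced by $\tau_WG$.*

*Proof.* Convergence follows from Lemma B.2. Words without $W$ are identical in the two models. For any other word, cyclic rotation and transposition put its trace in the form $m\langle W,B\rangle$, with $B$ of odd length. The variable $M_{ij}$ is centered and independent of $(A^\flat_{ij},B^\flat_{ij})$, so $\mathbb E\langle W,B^\flat\rangle=0$. Lemma B.3 gives
$$\mathbb E\langle W,B\rangle\to\tau_W^2\sum_l\mathsf t(D_l)\mathsf t(D_l').\tag{6}$$
Gaussian integration by parts gives the same recursion for $\tau_WG$. There, transposed occurrences contribute $O(1/n)$, and normalized traces concentrate by the Poincaré inequality. Induction on the word length finishes the proof. ∎

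Let $\mu_\tau$ be the limit of $\mu_{X+\tau G}$. It is supported in $[0,(1+2\tau)^2]$, and it is weakly continuous in $\tau$ by Mirsky's inequality.

For $Z=X+W$, expand $(ZZ^\top)^kZ$ into words. Their coefficients $b$ sum to $(1-\beta)m_k+\beta\sum_{a=0}^km_am_{k-a}$, where $m_a$ are the moments of $\mu_{\tau_W}$. This is $\operatorname{Div}(x^k,\mu_{\tau_W})$. So for every polynomial $P$,
$$\mathbb E\big\|P[Z]-P[Z]^\flat-\operatorname{Div}(P,\mu_{\tau_W})\,W\big\|_{\rm av}^2\to0.\tag{7}$$
In the Gaussian model, we likewise have the limits in probability
$$\langle\tau G,\psi[X+\tau G]-X\rangle\to\tau^2\operatorname{Div}(\psi,\mu_\tau),\qquad\|\psi[X+\tau G]-X\|_{\rm av}^2\to\mathcal E(\psi,\tau),\tag{8}$$
where the second defines $\mathcal E$. These hold for polynomials by the Gaussian form of (6). They extend to $C^1$ functions by approximation on a compact interval.

### B.2 Main Argument

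Say that a random matrix $Z$ has *level* $\tau$ if, for every $\delta>0$, there is a cavity matrix $W$ such that $|\tau_W-\tau|\le\delta$ and $\|Z-X-W\|_{\rm av}\le\delta$ w.h.p. Lemma B.4 and Mirsky's inequality then give, in probability,
$$\|Z-X\|_{\rm av}\to\tau,\qquad\|Z\|_{\rm av}^2\to s^2+\tau^2,\qquad\mu_Z\to\mu_\tau.$$
By (3), $Z_0$ has level $\tau_0=s\sqrt v$. Hence $p\|Z_0\|_{\rm av}^2\to s^2$, and $\hat\tau^2\to\tau^2$ whenever the current iterate has level $\tau$.

Suppose $Z_t$ has level $\tau>0$. We show that $Z_{t+1}$ has a level $\tau'$ with
$$\tau'^2\le\gamma\tau^2,\qquad\gamma=\frac{1-p}{p}\cdot\frac{d'}{1-d'}<1.$$

**The denoiser has a deterministic limit.** Define $\varphi$ by (1), with $n^{-1}\sum_j$ replaced by $\beta$ times integration against the law of $\lambda/\tau^2$, where $\lambda\sim\mu_\tau$. By Lemma A.1, $\varphi$ is $C^1$, the map $\varphi[\cdot]$ is Lipschitz, and $\hat\varphi\to\varphi$ uniformly in probability. The same lemma shows that $\hat\alpha$ is an integral of a bounded continuous kernel against a product of three empirical spectral measures. Thus $\hat\alpha\to\alpha:=\operatorname{Div}(\varphi,\mu_\tau)$.

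The function $\varphi_{X+\tau G,\tau}$ converges to the same $\varphi$. So Proposition 3.1 and Fatou's lemma give $\mathcal E(\varphi,\tau)\le d'\tau^2$. By (8) and Cauchy–Schwarz, $\alpha^2\le d'<1$.

Set $\psi=(\varphi-\alpha)/(1-\alpha)$. Then $\|\bar X-\psi[Z_t]\|_{\rm av}\to0$ in probability, and $\operatorname{Div}(\psi,\mu_\tau)=0$. By (8),
$$\mathcal E(\psi,\tau)=\frac{\mathcal E(\varphi,\tau)-\alpha^2\tau^2}{(1-\alpha)^2}\le\frac{d'-\alpha^2}{(1-\alpha)^2}\,\tau^2\le\frac{d'}{1-d'}\,\tau^2.\tag{9}$$
The last inequality is equivalent to $(\alpha-d')^2\ge0$.

**The next iterate has a level.** Let $\delta\in(0,1)$, and write $o_\delta$ for deterministic quantities that tend to zero with $\delta$. Choose $W$ as in the definition of level. Choose a polynomial within $\delta$ of $\psi$ in $C^1([0,(3+2\tau)^2])$. Its divergence under $\mu_{\tau_W}$ is $o_\delta$. Subtracting this constant gives a polynomial $P$ with $\operatorname{Div}(P,\mu_{\tau_W})=0$.

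All moments of $\mu_{X+W}$ converge to those of the compactly supported law $\mu_{\tau_W}$. Therefore
$$\|(\psi-P)[X+W]\|_{\rm av}^2\to\int x\,(\psi-P)^2\,d\mu_{\tau_W}=o_\delta$$
in probability. Since $\psi[\cdot]$ is Lipschitz, $\bar X-X$ is w.h.p. within $o_\delta$ of the walk matrix $F=P[X+W]-X$. By (7), $\mathbb E\|F-F^\flat\|_{\rm av}^2\to0$.

The mask is bounded, so (3) shows that $Z_{t+1}-X$ is w.h.p. within $o_\delta$ of the cavity matrix $W'=M\circ F^\flat$. By Lemma B.4,
$$\tau_{W'}^2=v\,\mathcal E(P,\tau_W)=v\,\mathcal E(\psi,\tau)+o_\delta.$$
Hence $Z_{t+1}$ has level $\tau'=\sqrt{v\mathcal E(\psi,\tau)}$, and (9) gives $\tau'^2\le\gamma\tau^2$.

**Stopping.** The induction continues until the first $t$ with $\tau_t^2<\eta$, which is $O(1+\log(1/\eta))$. W.h.p. the algorithm has stopped by then. In each of these finitely many rounds, $\hat\tau^2-\|Z_t-X\|_{\rm av}^2\to0$ in probability. So the output has squared error at most $2\eta$ w.h.p. ∎

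## Appendix C. Proof of Theorem 4.1

Write $\Omega=\Omega'\cup\Omega''$ for independent samples with rates $p'\in(d,p)$ and $\zeta>0$. Let $S$ be the coordinate projection onto $\Omega'$. In this appendix, set
$$M=I-S/p',\quad Q=\frac{\Pi-d_NI}{1-d_N},\quad u=\frac{d_N}{1-d_N},\quad v=\frac{1-p'}{p'},\quad\gamma=uv.$$
Then $\gamma$ has a limit in $(0,1)$, and
$$Q^2=uI+(1-u)Q,\qquad M^2=vI+(1-v)M.$$

### C.1 Intermediate Results

We use the moment inequality of [6]. Let $F$ be a function of independent variables, and let $F_g'$ be its value after resampling variable $g$. For $q\ge2$,
$$\|F-\mathbb EF\|_q\le C\sqrt q\,\Big\|\Big(\sum_g\mathbb E'(F-F_g')^2\Big)^{1/2}\Big\|_q,\tag{10}$$
where $\mathbb E'$ averages over the resampled variable.

**Lemma C.1 (Small Rows).** *If $k=O(\log\log N)$, then with probability tending to one, every row of $(QM)^k$ has squared norm at most $2\gamma^k$.*

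*Proof.* Let $A_j=Q(MQ)^j$, so that $\|A_j\|_{\rm op}\le C^{j+1}$. Let $\Lambda_j$ be the largest absolute entry of $A_0,\dots,A_j$.

Let primes denote replacement of a single diagonal entry $M_{gg}$ by zero or by a resampled value. Telescoping gives
$$A_j-A_j'=\sum_{i<j}A_i(M-M')A'_{j-1-i}=\sum_{i<j}A_i'(M-M')A_{j-1-i}.$$
The first form bounds the entries of $A_j'$ by $C^{j+1}\Lambda_j$. For $1\le l\le j$, the second form then gives
$$|(A_l-A_l')_{ef}|\le C^j\Lambda_{j-1}\,y_g,\qquad y_g=\sum_{i<j}|(A_i)_{gf}|,\qquad\sum_gy_g^2\le C^j.\tag{11}$$
By (10), $\|(A_j)_{ef}-\mathbb E(A_j)_{ef}\|_q\le C^j\sqrt q\,\|\Lambda_{j-1}\|_q$.

To bound the mean, let $A^{(g)}$ denote evaluation at $M_{gg}=0$. Since $M_{gg}$ is centered,
$$\mathbb E(A_j)_{ef}=\sum_gQ_{eg}\,\mathbb E\big[M_{gg}\,(A_{j-1}-A_{j-1}^{(g)})_{gf}\big].$$
By (11) and Cauchy–Schwarz, this is at most $C^j\mathbb E\Lambda_{j-1}$ in absolute value.

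Take $q=\lceil\log N\rceil$, so that a maximum over $N^2$ entries costs a factor of at most $e^2$ in $L^q$. We obtain $\|\Lambda_j\|_q\le C^j\sqrt q\,\|\Lambda_{j-1}\|_q$. Since $\Lambda_0\le CN^{-a}$,
$$\|\Lambda_{2k}\|_q\le C^{k^2}q^kN^{-a}=N^{-a+o(1)}.$$

Finally, the squared row norms are the diagonal entries of $R_k=(QM)^k(MQ)^k$. The quadratic identities for $Q$ and $M$ give
$$R_k=\gamma R_{k-1}+v(1-u)A_{2k-2}+(1-v)A_{2k-1}.$$
Thus $(R_k)_{ee}\le\gamma^k+Ck\Lambda_{2k}$, and Markov's inequality completes the proof. ∎

### C.2 Main Argument

Let $H\subseteq\operatorname{range}\Pi$ be spanned by orthonormal eigenvectors $h_1,h_2,\dots$ of $\Pi S\Pi$ with eigenvalues at most a small constant $c_0$. We show that $H$ is close to a subspace on which $\Omega''$ is well conditioned.

Take one such eigenvector $h$, with eigenvalue $\lambda$. For a scalar $b$, put $\tilde h=h+bSh$ and $b'=vb+1/p'$. Direct calculation gives
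$$QM\tilde h=\vartheta h+ub'Sh,\qquad\vartheta=1-(1+u)\lambda b'.$$
So $QM\tilde h=\vartheta\tilde h$ whenever $\vartheta b=ub'$. At $\lambda=0$, this equation has the simple root $b=u/(p'(1-\gamma))$. By the implicit function theorem, if $c_0$ is small, then every $\lambda\le c_0$ admits a root with $0<b\le C$ and $\vartheta\ge\gamma^{1/4}$.

The resulting vectors $\tilde h_i$ are mutually orthogonal, because $h_i^\top Sh_j=0$ for $i\ne j$. Let $\tilde H$ be their span. Choose $k=O(\log\log N)$ with $\gamma^{k/2}\le(\log N)^{-2}$. Since $\tilde h_i=\vartheta_i^{-k}(QM)^k\tilde h_i$, Bessel's inequality and Lemma C.1 give, for every coordinate $e$,
$$\sum_i\frac{\tilde h_i(e)^2}{\|\tilde h_i\|^2}\le\gamma^{-k/2}\cdot2\gamma^k\le\frac2{\log^2N}.$$

The matrix Chernoff bound [29] states the following. If the projection onto a fixed subspace has diagonal entries at most $\ell$, then $\|x_{\Omega''}\|^2\ge\zeta\|x\|^2/2$ throughout that subspace, except with probability $Ne^{-\zeta/(8\ell)}$. We apply it to $\tilde H$, conditionally on $\Omega'$.

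The linear map $h_i\mapsto\tilde h_i$ moves each $h\in H$ by at most $C\sqrt{c_0}\|h\|$. So, for small $c_0$, we have $\|h_{\Omega''}\|\ge\frac12\sqrt\zeta\,\|h\|$ on $H$.

Decompose any $x\in\operatorname{range}\Pi$ as $h+h^\perp$, with $h\in H$ and $h^\perp\perp H$. Then
$$\|x_{\Omega'}\|\ge\sqrt{c_0}\,\|h^\perp\|,\qquad\|x_{\Omega''}\|\ge\tfrac12\sqrt\zeta\,\|h\|-\|h^\perp\|.$$
Together these imply $\|x_\Omega\|\ge c\|x\|$. ∎

## Appendix D. Exact Recovery

### D.1 Intermediate Results

Let $U_r,V_r$ contain the singular vectors of the nonzero singular values. Constants in this appendix do not depend on $\eta$ or $\delta$.

**Lemma D.1 (Random Singular Vectors).** *W.h.p. the following hold.*

1. *All entries satisfy $|X_{ij}|\le(\log n)/\sqrt n$. In each row and column, the sum of fourth powers is at most $C/n$.*
2. *All entries of $U_rU_r^\top-\frac rmI$ and $V_rV_r^\top-\frac rnI$ are $O(\sqrt{\log n/n})$.*
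3. *For every row $i$ and every $J$ with $|J^c|\le cn$, the rows of $V_r$ indexed by $\{j\in J:(i,j)\in\Omega_0\}$ form a matrix with $r$-th singular value at least $c$. The analogous statement holds for $U_r$.*

*Proof.* The rows and columns of $X$ are spherically symmetric and have norm at most one. Parts 1 and 2 follow from concentration on the sphere [22] and a union bound. We apply it to coordinates, to the $\ell_4$ norm, and, with polarization, to the squared norm of a projection.

For part 3, represent $V_r$ as $\Phi(\Phi^\top\Phi)^{-1/2}$, with $\Phi$ standard Gaussian. W.h.p. $\|\Phi\|_{\rm op}\le3\sqrt n$. Any fixed $k$ rows of $\Phi$ have $r$-th singular value at least $\sqrt k-\sqrt r-t$, except with probability $e^{-t^2/2}$ [11]. Since $p_0>d>\rho$, we can take $t$ to be a fixed multiple of $\sqrt n$. For small $c$, the resulting bound survives a union over $i$ and $J$. The proof for $U_r$ is the same. ∎

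We also use the following bound [3]. Suppose $E$ has independent centered entries bounded by $b$, and the variances in each row and column sum to at most $\sigma^2$. Then
$$\mathbb P(\|E\|_{\rm op}>C\sigma+t)\le(m+n)\,e^{-t^2/(Cb^2)}.\tag{12}$$

**Lemma D.2 (Operator Norm).** *For every sufficiently small fixed $\eta$, w.h.p. $\|Y'-X\|_{\rm op}\le C\eta^{1/8}$.*

*Proof.* Condition on $X$ and $\Omega_0$, and let $E=X-Z$. By Theorem 3.1 and Lemma D.1, we may assume that $\|E\|_F^2\le2\eta m$ and $|E_{ij}|\le2(\log n)/\sqrt n$.

By the Chernoff bound, w.h.p. Step 2 keeps every row or column of $E$ with squared norm at most $\sqrt\eta/2$, and discards every one with squared norm above $2\sqrt\eta$. Hence $|I^c|,|J^c|\le4\sqrt\eta\,m$.

Apply (12) to $Y-X$, restricted to the rows and columns where $E$ has squared norm at most $2\sqrt\eta$. This index set does not depend on $\Omega_1$, and it contains $I\times J$. We obtain
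$$\|(Y-X)_{I\times J}\|_{\rm op}\le C\eta^{1/4}.$$

By Lemma D.1(3), $X_{I\times J}$ has $r$-th singular value at least $c$. Its row space $\mathcal V\subseteq\mathbb R^J$ contains the restriction to $J$ of every row of $X$. By Wedin's perturbation bound, the projections onto $\mathcal V$ and onto the space $\hat{\mathcal V}$ used in Step 3 differ by at most $C\eta^{1/4}$ in operator norm.

Again by Lemma D.1(3), restriction to the observed coordinates of any row is bounded below by $c$ on $\mathcal V$. For small $\eta$, it is therefore bounded below by $c/2$ on $\hat{\mathcal V}$. So each fitted row has error at most $C\eta^{1/4}$ on $J$. The fitted columns are treated in the same way.

Put $L=\eta^{-1/8}$. By the fourth-power bound, clipping at $L/\sqrt n$ changes each row and column of $X$ by at most $C/L$. Clipping is a contraction, and two clipped rows differ on $J^c$ by at most $2L\sqrt{|J^c|/n}$. Hence every row of $Z'-X$, and likewise every column, has norm at most
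$$C\eta^{1/4}+C/L+4L\eta^{1/4}\le C\eta^{1/8}.$$
Since $\Omega_2$ is independent of $(X,Z')$, a second application of (12) proves the lemma. ∎

### D.2 Proof of Theorem 4.2

Let $T$ be the tangent space at $X$ of the manifold of rank-$r$ matrices. Its projection is
$$\Pi=I-(I-U_rU_r^\top)\otimes(I-V_rV_r^\top).$$
By Lemma D.1(2), Theorem 4.1 applies conditionally on $X$, with $N=mn$ and $a=1/5$. So w.h.p. $\|\mathcal P_\Omega H\|_F\ge c\|H\|_F$ for all $H\in T$.

Let $\delta\le1/(4\kappa)$ be small, and choose $\eta$ so that Lemma D.2 gives $\|Y'-X\|_{\rm op}\le\delta$. By Wedin's bound, the projections onto $T$ and $\hat T$ differ by at most $C\delta$. For small $\delta$, we therefore have $\|\mathcal P_\Omega H\|_F\ge\frac c2\|H\|_F$ on $\hat T$.

Let $\theta^*$ be the projection of $X$ onto $\hat T$. It belongs to $\mathcal K$, and every point of $\mathcal K$ satisfies $\|A^{-1}\|_{\rm op}\le2\kappa$. Since $X$ has rank $r$, its Schur complement vanishes. Thus $X=\theta^*+\mathcal N(\theta^*)$.

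On $\mathcal K$, changing one block at a time gives
$$\|\Delta\mathcal N\|_F\le2\kappa\delta(\|\Delta B\|_F+\|\Delta D\|_F)+4\kappa^2\delta^2\|\Delta A\|_F\le4\kappa\delta\|\Delta\theta\|_F.$$
The least squares solution in Step 5 differs from $\theta^*$ by at most $\frac2c\|\mathcal N(\theta_k)-\mathcal N(\theta^*)\|_F$. Projection onto the convex set $\mathcal K$ cannot increase this distance. So, once $\delta\le c/(16\kappa)$,
$$\|\theta_{k+1}-\theta^*\|_F\le\frac{8\kappa\delta}{c}\|\theta_k-\theta^*\|_F\le\tfrac12\|\theta_k-\theta^*\|_F.$$
Finally, $\|\theta_0-\theta^*\|_F\le\delta\sqrt{3r}$ and $\|X_k-X\|_F\le2\|\theta_k-\theta^*\|_F$. Since $\delta\le1/4$, this gives $\|X_k-X\|_F\le2^{-k}\sqrt n$. ∎

### D.3 Proof of Corollary 4.1

The law of $LR^\top$ is invariant under left and right rotations. By the Gaussian singular value bounds [11], w.h.p. $LR^\top/(5\sqrt{mn})$ is $\kappa$-conditioned for some $\kappa=\kappa(\beta,\rho)$. For $p>d$, we condition on the singular values and apply Theorem 4.2.

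For $p<d$, w.h.p. $|\Omega|<r(m+n-r)$. Fix such an $\Omega$ and any randomness used by the estimator. Almost surely $X$ is determined by its first $r$ rows and first $r$ columns, and these $r(m+n-r)$ coordinates have a density.

The observations are rational functions of these coordinates. Off a null set, this map has constant rank smaller than $r(m+n-r)$. So it is locally a coordinate projection, up to smooth changes of variables, and its fibers have positive dimension. The estimator is correct at no more than one point of each fiber. By Fubini's theorem, it is correct with probability zero. ∎
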